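# An $H_\infty$ Closing Theorem for Analytic Networked Systems: Generic Periodic Solutions under Robust Instability of a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) is meant to certify that periodic oscillations survive dynamic uncertainty, but it certifies only that an equilibrium stays unstable. This paper proves the missing implication in a generic sense, for any network size and perturbation order. The agents are stable, strictly proper, and free of imaginary-axis zeros. Their coupling is a fixed real analytic map, bounded with bounded derivative, whose Jacobian at the equilibrium is irreducible and whose second derivative there is nonzero. Perturbations are diagonal and multiplicative, have norm below one, and leave no characteristic root at the origin. We show that if the derivative of some output trajectory does not tend to zero, then an arbitrarily $H_\infty$-small stable rational perturbation makes a nonconstant periodic solution exist robustly. One such perturbation serves any compact family of oscillating networks. Consequently, once a fixed generic, possibly irrational, perturbation is included in the agents, every rational perturbation that keeps the total norm below the RIR and the equilibrium unique leaves a nonconstant periodic solution. Stability of that solution is not claimed. The result is applied to a genetic regulatory network.

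## I. Introduction

Many feedback networks in biology function as oscillators, the repressilator [4] being the standard synthetic example. Their models are inaccurate, so one wants a guarantee of oscillation that survives unmodeled dynamics. The robust instability radius (RIR) was proposed for this purpose. It is the smallest $H_\infty$ norm of a stable perturbation that stabilizes the linearized system [3]. Building on the bounds in [2], Hara, Hori, Iwasaki, Kao, and Khong [1] computed it exactly for classes of cyclic and low-rank networks. Their motivation was the preservation of periodic oscillations in the nonlinear network.

There is a gap between that motivation and the RIR. If solutions are bounded and the only equilibrium is hyperbolic and unstable, then almost every solution fails to converge [5]. A periodic solution need not exist, since plug constructions destroy periodic orbits of smooth flows without touching the equilibria [6], [7]. The known existence theorems do not fill this gap:

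- The monotone cyclic structure used in [8]–[10] is generally lost when an agent is multiplied by $1+\delta(s)$.
- The criteria of [11], [12] need bounds on a line in the left half plane, which the $H_\infty$ norm does not provide.
- Rigorous describing function arguments [13] need sufficient attenuation of higher harmonics.
- Global Hopf theory [14], [15] leaves open the possibility that the period tends to infinity.

Pugh's closing lemma [16] produces periodic orbits by changing the vector field locally in state space. In robustness analysis, the nonlinearity and the interconnection are fixed, and only the scalar transfer functions of the agents may vary.

The main contribution of this paper is a closing theorem for this restricted class of perturbations. We consider stable, strictly proper agents without imaginary-axis zeros. The coupling is analytic, bounded, and Lipschitz, and at the equilibrium it is strongly connected and has a nonzero quadratic term. Perturbations have norm below one and leave no characteristic root at the origin. In this setting, Theorem 1 shows that a single arbitrarily small rational perturbation gives a periodic solution to every member of a compact family of oscillating networks. Theorem 2 draws two consequences for perturbations that lie below the RIR and keep the equilibrium unique. Periodic solutions exist for an open and dense set of them. For generic agents, they exist for all such perturbations of finite order. To our knowledge, no earlier result derives periodic solutions from robust instability at this level of generality.

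The proof borrows two ideas. Superposing widely separated copies of signals to obtain convexity is the device behind the S-procedure of Megretski and Treil [17]. Controlling the moduli of Fourier coefficients by random superposition and truncation goes back to de Leeuw, Katznelson, and Kahane [18].

Section II formulates the problem, and Section III collects preliminary lemmas. Section IV constructs periodic solutions, and Section V proves the main theorems. Section VI treats a genetic regulatory network (GRN), and Section VII concludes. The lemmas are proved in the appendix.

### Notation

We write $\mathbb I_n=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean or induced norm. The set of real rational, proper, stable transfer functions is $\mathcal{RH}_\infty$. For a matrix $E$, the symbol $E_i$ denotes its $i$th row, or its $i$th diagonal entry if $E$ is diagonal. On the real line, $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$. For $T$-periodic $f$,
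$$\omega_k=\frac{2\pi k}{T},\qquad \hat f_k=\int_0^Tf(t)e^{-j\omega_kt}dt,\qquad \|f\|^2=\int_0^T|f|^2=\frac1T\sum_k|\hat f_k|^2 .$$
The Banach space of continuous $T$-periodic $\mathbb R^n$-valued functions is $\mathcal X_T$.

A *multiplier* is a square-summable sequence of matrices $m=(m_k)_{k\in\mathbb Z}$ with $m_{-k}=\bar m_k$. It acts by $\hat f_k\mapsto m_k\hat f_k$, maps $L^2$ compactly into $\mathcal X_T$, and satisfies
$$\sup|mf|\le\Big(\frac1T\sum_k|m_k|^2\Big)^{1/2}\|f\|. \tag{1}$$

## II. Problem Formulation

### A. Uncertain Nonlinear Network

Consider $n$ agents with multiplicative uncertainty, written in deviations from an equilibrium:
$$y=H_\Delta\Psi(y),\qquad H_\Delta:=H(I+\Delta),\qquad H=\mathrm{diag}(h_1,\dots,h_n). \tag{2}$$
The following assumptions hold throughout.

**[Assumption 1]:** Each $h_i\in\mathcal{RH}_\infty$ is strictly proper and has no zero on the imaginary axis.

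**[Assumption 2]:** The map $\Psi:\mathbb R^n\to\mathbb R^n$ is real analytic, $\Psi$ and $\Psi'$ are bounded, and $\Psi(0)=0$. The matrix $A:=\Psi'(0)$ is irreducible (nonzero if $n=1$), and $Q:=\Psi''(0)\neq0$.

Fix $\xi_0\in\mathbb R^n$ with $q:=Q[\xi_0,\xi_0]\ne0$. The remainder $R(y):=\Psi(y)-Ay$ satisfies
$$|R'(y)|\le C\min(1,|y|). \tag{3}$$

Let $\mathbf\Delta_d$ be the set of diagonal matrices over $\mathcal{RH}_\infty$. We call its members *rational*. Let $\mathbf D$ be its closure in the $H_\infty$ norm, and put
$$\mathbf D_0:=\{\Theta\in\mathbf D:\Theta(0)=0\},\qquad \mathbf B:=\{\Delta\in\mathbf D:\|\Delta\|_\infty<1,\ \det(I-H_\Delta(0)A)\neq0\}.$$
As in [1], the RIR is
$$\rho_*:=\inf\{\|\Delta\|_\infty:\Delta\in\mathbf\Delta_d,\ \det(I-H_\Delta(s)A)\ne0\text{ for }\Re(s)\ge0\}.$$
Taking $\Delta=-I$ shows that $\rho_*\le1$.

For rational $\Delta$, a minimal realization of $H_\Delta$ turns (2) into
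$$\dot x=A_hx+B_h\Psi(y),\qquad y=C_hx,$$
with $A_h$ Hurwitz. Along every solution, $x$, $\dot x$, and $\ddot x$ are bounded for $t\geq0$.

**Definition 1.** For rational $\Delta$, the network *oscillates* if $\dot y(t)\not\to0$ along some solution. For any $\Delta\in\mathbf D$, a *periodic solution* is a function $y\in\mathcal X_T$, for some $T>0$, with $\hat y_k=H_\Delta(j\omega_k)\widehat{\Psi(y)}_k$ for all $k$.

For rational $\Delta$, this is the usual notion of a periodic solution.

### B. Objective

We compare three subsets of $\mathbf B$.

- $\mathbf B_*$ consists of those $\Delta$ with $\|\Delta\|_\infty<\rho_*$ for which $y=0$ is the only solution of $y=H_\Delta(0)\Psi(y)$.
- $\mathbf O$ is the closure in $\mathbf B$ of the set of rational $\Delta$ for which the network oscillates.
- $\mathbf P$ is the interior of the set of $\Delta$ for which there is a nonconstant periodic solution.

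The inclusion $\mathbf B_*\subset\mathbf O$ follows from standard arguments. The problem is to pass from $\mathbf O$ to $\mathbf P$.

A periodic signal solves a slightly perturbed network when its equation error is small relative to $\Psi(y)$ at every harmonic and in every channel. We first construct finitely many signals whose summed energy spectra have this property (Proposition 1). We then combine them into one periodic signal that has it harmonic by harmonic (Proposition 2). Finally, we make that solution persistent (Proposition 3) and realize it with a stable rational perturbation (Theorem 1).

## III. Preliminaries

### A. Generic Agents

**Lemma 1.**

(i) For $b\in\mathbb C^n\setminus\{0\}$, no entry of $(I-Am)^{-1}b$ vanishes identically as a function of the diagonal matrix $m$.

(ii) The rational $\Delta$ for which $F=H_\Delta$ has the following property are dense in $\mathbf D$.

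> **(G)** For all $\omega\in\mathbb R$, the matrix $I-AF(j\omega)$ is invertible, and neither $(I-AF(j\omega))^{-1}A$ nor $(I-AF(j\omega))^{-1}q$ has a zero entry.

### B. Sums of Random Phases

Fix an integer $J$. Let $\theta=(\theta_{la})$, $l\in\mathbb I_J$, $a\in\mathbb I_M$, be independent and uniform on the unit circle. Define $\zeta\in\mathbb C^J$ by $\zeta_l=M^{-1/2}\sum_a\theta_{la}$. By the central limit theorem and compactness of the sphere, for each $t>0$ and all large $M$,
$$\Pr(|v\zeta|\le t)\le2t^2\quad\text{for every unit row vector }v. \tag{4}$$

The next lemma discards the phases that cause cancellation while retaining the covariance.

**Lemma 2.** There are $c_n\in(0,1)$, depending only on $n$, and $r_0$, depending only on $J$, such that the following holds for all large $M$. For each $r\in\{2,\dots,n+2\}$ and $E,W\in\mathbb C^{n\times J}$, there is a Borel set $S\subset\{|\zeta|\le r_0\}$, invariant under unimodular scalars, with
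$$r\,\mathbb E[1_S(\zeta)\zeta\zeta^*]=I$$
and
$$|E_i\zeta|\le|E_i|/c_n,\qquad |W_i\zeta|\ge c_n|W_i|\qquad(\zeta\in S,\ i\in\mathbb I_n).$$
For each $M$, the set $S$ can be chosen from a finite list, measurably in $(r,E,W)$.

**Lemma 3.** For such $r$ and $S$, and all large $M$, the Fourier coefficient
$$\mathbb E[(r1_S(\zeta)-1)\zeta\,\theta^{-\nu}],\qquad \nu\in\mathbb Z^{JM},$$
vanishes when $\nu$ is a standard basis vector. For every $\nu$, its norm is at most $CM^{-3/2}$, where $C$ depends only on $n$ and $J$.

## IV. Construction of Periodic Solutions

Throughout this section, fix $\Delta\in\mathbf O$ and $\varepsilon\in(0,1/2)$, and set
$$\kappa:=\frac{\varepsilon c_n^2}{2(n+1)(n+2)}.$$
By the definition of $\mathbf O$ and Lemma 1, there are rational $\Delta_1,\Delta_2\in\mathbf B$, both within $\varepsilon$ of $\Delta$, with the following properties:

- the network with agents $L:=H_{\Delta_1}$ oscillates;
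- $F:=H_{\Delta_2}$ satisfies (G);
- $|L_i/F_i-1|\le\kappa/4$ on the imaginary axis.

Let $K:=(I-FA)^{-1}F$, viewed on the imaginary axis. It has an integrable two-sided kernel. Choose $\Omega>0$ so large that, whenever $|\omega|>\Omega$ and $m$ is diagonal with $|m_i|\le2|F_i(j\omega)|$,
$$|(I-mA)^{-1}|\le2,\qquad |(I-mA)^{-1}m|\,\sup|R'|\le1/4. \tag{5}$$

### A. Frequency-Wise Energy Balance

An *excursion* is any $y\in X:=(L^1\cap L^\infty)(\mathbb R;\mathbb R^n)$. We associate with it the continuous functions
$$\hat u:=\widehat{\Psi(y)},\qquad \hat e:=F^{-1}\hat y-\hat u,\qquad \hat v:=\hat u-AK\hat e=(I-AF)^{-1}\widehat{R(y)} .$$
Thus $e$ is the input needed to make $y$ solve $y=F(\Psi(y)+e)$.

**Proposition 1.** There are excursions $y^1,\dots,y^J$ such that the $n\times J$ matrices $U,E,V$ with columns $\hat u^l,\hat e^l,\hat v^l$ satisfy, for every $i\in\mathbb I_n$,
$$|E_i(\omega)|\le\kappa|U_i(\omega)|\quad(\omega\in\mathbb R),\qquad U_i(\omega)\ne0,\ \ V_i(\omega)\ne0\quad(|\omega|\le\Omega).$$

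*Proof.* Define the *supply* of an excursion by
$$s_y(i,\omega):=\kappa^2|\hat u_i(\omega)|^2-|\hat e_i(\omega)|^2.$$
Let $\mathcal C$ be the set of finite sums of supplies with nonnegative rational weights.

*Step 1: unlimited supply on one band.* We show that there are a channel $i_0$, a compact interval $\mathcal I$ with nonempty interior, and constants $C_0$ and $\Omega_0\geq\Omega$ such that, for every $\Lambda>0$, some $s\in\mathcal C$ satisfies
$$s\ge\Lambda1_\Gamma-C_01_{|\omega|\le\Omega_0},\qquad \Gamma:=\{i_0\}\times(\mathcal I\cup-\mathcal I). \tag{6}$$

Let $y^\circ$ be a solution for the agents $L$ with $\dot y^\circ\not\to0$, and put $u^\tau:=1_{[0,\tau]}\Psi(y^\circ)$. We claim that there are $i_0$ and $\omega_\circ>0$ such that
$$\sup_\tau\int_{\mathcal N}|\hat u^\tau_{i_0}|^2d\omega=\infty\quad\text{for every neighborhood }\mathcal N\text{ of }\omega_\circ. \tag{7}$$
Suppose not, and let $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. By compactness, $\varphi*u^\tau$ is bounded in $L^2$, so $\varphi*u^\infty\in L^2$ by Fatou's lemma. This function is uniformly continuous and therefore tends to zero.

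Such $\varphi$ are dense among the $L^1$ functions of zero integral [19, Sec. 2.6]. Hence $\varphi*u^\infty\to0$ for all of the latter. Taking differences of translates of the impulse response of $L$ gives $y^\circ(t+t_0)-y^\circ(t)\to0$ for each $t_0$. Since $\ddot y^\circ$ is bounded, $\dot y^\circ\to0$. This contradiction proves (7).

The difference $Lu^\tau-1_{[0,\tau]}y^\circ$ consists of two exponential transients. Thus $\Psi(Lu^\tau)-u^\tau$ is bounded in $X$ uniformly in $\tau$. Let $P$ be convolution with a real, band-limited Schwartz approximate identity. Choose it so that the kernel of $L(I-P)$ has $L^1$ norm at most $1/(2\sup|\Psi'|)$. By contraction, the equation
$$f=\Psi\big(Lu^\tau+L(I-P)f\big)-u^\tau$$
has a solution that is bounded in $X$ uniformly in $\tau$. The excursion $y:=Lu^\tau+L(I-P)f$ satisfies
$$\Psi(y)=u^\tau+f,\qquad y=L(\Psi(y)-Pf).$$

Now change its speed. For $a\in[1,a_1]$, put $y^a(t):=y(at)$ and $f^a(t):=(Pf)(at)$. Then
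$$\hat e^a_i=(g_i-1)\hat u_i^a-g_i\hat f^a_i,\qquad g_i(\omega):=L_i(j\omega/a)/F_i(j\omega).$$
Since $\omega L_i'(j\omega)/L_i(j\omega)$ is bounded, we can fix $a_1>1$ so that $|g_i-1|\le\kappa/2$. Therefore
$$s_{y^a}(i,\omega)\ge\tfrac12\kappa^2|\hat u^a_i(\omega)|^2-C_01_{|\omega|\le\Omega_0},$$
with $C_0$ and $\Omega_0$ independent of $a$ and $\tau$.

Take $\mathcal I\subset(\omega_\circ,a_1\omega_\circ)$. For $\omega\in\mathcal I$, the interval $[\omega/a_1,\omega]$ contains a fixed neighborhood $\mathcal N$ of $\omega_\circ$. The mean over $a$ of $|\hat u^a_{i_0}(\omega)|^2$ is thus at least a fixed positive multiple of $\int_{\mathcal N}|\hat u^\tau_{i_0}+\hat f_{i_0}|^2$. By (7), this is unbounded in $\tau$. Replacing the mean by a Riemann sum, uniformly on $\mathcal I$, proves (6).

*Step 2: transfer to all frequencies.* Let $\mathcal C^+$ consist of the sums $s+c$, where $s\in\mathcal C$ and $c$ is continuous, even in $\omega$, and zero off $\Gamma$. Let $\mathcal R$ be the set of pairs $(i,\omega)$ at which some nonnegative member of $\mathcal C^+$ is positive. This set is open, symmetric in $\omega$, and contains the interior of $\Gamma$.

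Suppose an excursion has $\hat e$ supported in a compact subset of $\mathcal R$. Adding large multiples of finitely many nonnegative members of $\mathcal C^+$ to its supply then compensates for $|\hat e_i|^2$. Hence $(i,\omega)\in\mathcal R$ wherever $\hat u_i(\omega)\ne0$.

For real $e_0$ with $\hat e_0\in C_c^\infty$ and small $\alpha$, contraction in $X$ solves $y=K(R(y)+\alpha e_0)$. This excursion satisfies, uniformly in $\omega$,
$$\hat e=\alpha\hat e_0,\qquad \hat u=\alpha AK\hat e_0+O(\alpha^2),\qquad \hat v=\tfrac{\alpha^2}2(I-AF)^{-1}\widehat{Q[Ke_0,Ke_0]}+O(\alpha^3).$$
By (G), the matrix $AK=(I-AF)^{-1}AF$ has no zero entry. Forcing a single channel near $\pm\omega$ therefore shows that $\mathcal R=\mathbb I_n\times\mathcal F$ for some set $\mathcal F$.

Given $\omega',\omega''\in\mathcal F$, take an even, nonnegative $\hat\varphi\in C_c^\infty(\mathcal F)$ that is positive at both points. Put $\hat e_0=K^{-1}\xi_0\hat\varphi$, so that $Q[Ke_0,Ke_0]=q\varphi^2$. By (G), for small $\alpha$,
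$$\hat v(\omega'+\omega'')\ \text{has no zero entry}. \tag{8}$$
If $\omega'+\omega''\notin\mathcal F$, then $\hat e=0$ and $\hat u=\hat v\neq0$ there, a contradiction. Thus $\mathcal F$ is an open subgroup of $\mathbb R$, and so $\mathcal F=\mathbb R$.

*Step 3: assembly.* By (8), finitely many of these small excursions make every row $V_i$ nonzero on $[-\Omega,\Omega]$. Their total supply $s_1$ is nonnegative outside a compact set. By Step 2, some $s_2+c\in\mathcal C^+$ satisfies
$$s_1+s_2+c\ge(C_0+1)1_{|\omega|\le\Omega_0}.$$
Take $s$ from (6) with $\Lambda\geq\max c$. Then $s_1+s_2+s\ge1_{|\omega|\le\Omega_0}$. Clear denominators and list the excursions with multiplicity. ∎

### B. From Energy Balance to an Exact Solution

**Proposition 2.** For arbitrarily large $T$, there are a diagonal multiplier $m$ and a solution $y\in\mathcal X_T$ of $y=m\Psi(y)$ such that, with $N:=\lfloor\Omega T/2\pi\rfloor$:

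(i) $m_0=H_\Delta(0)$, and $|m_{k,i}/F_i(j\omega_k)-1|\le2\varepsilon$ for $k\ne0$;

(ii) $\widehat{\Psi(y)}_k$ has no zero entry for $1\le k\le N$;

(iii) $\|y\|$ is bounded independently of $T$.

*Proof.* We choose $\beta>0$ small, then $M$ large, and then $\ell$ large. Constants $C$ are independent of all three.

*Step 1: superposition.* For each $\omega$, choose the least $r\in\{2,\dots,n+2\}$ such that $W:=U+(r-1)AKE$ satisfies
$$|W_i|\ge|U_i|/(2n+2)\qquad(i\in\mathbb I_n).$$
Such an $r$ exists. Indeed, $U_i$ is a linear combination of the values of $W_i$ at any two distinct $r$, with coefficients of modulus at most $n+1$. So each $i$ excludes at most one $r$. Let $S$ be given by Lemma 2. We make these choices for $\omega>0$ and extend them by conjugation, so that all signals below are real.

Put $D=JM$. Consider signals $y(t,\nu)$ on $\mathbb R\times\mathbb Z^D$, with transform $\hat y(\omega,\theta)=\sum_\nu\theta^\nu\hat y(\omega,\nu)$, and let $\Psi$ act pointwise. Let $y^\flat$ equal $y^l$ at the basis vector indexed by $(l,a)$, and zero at all other sites. Define
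$$\hat y^\sharp:=\sqrt M\,KE\,(r1_S-1)\zeta,\qquad y^{\rm s}:=y^\flat+y^\sharp,\qquad u^{\rm s}:=\Psi(y^\flat)+Ay^\sharp .$$
Since $(I-FA)K=F$,
$$\hat y^{\rm s}=F\big(\hat u^{\rm s}+\sqrt M\,r1_SE\zeta\big),\qquad \hat u^{\rm s}=\begin{cases}\sqrt M\,W\zeta,&\zeta\in S,\\ \sqrt M\,V\zeta,&\zeta\notin S.\end{cases} \tag{9}$$
On $S$, the choice of $\kappa$ gives $r|E_i\zeta|\le\varepsilon|W_i\zeta|$. Moreover, there is $\sigma\in(0,1)$, independent of $M$, such that for $|\omega|\le\Omega$ we have $|V_i|\ge\sigma$, and $\sigma\le|W_i\zeta|\le1/\sigma$ on $S$.

Let $Z_\omega\subset\mathbb C^{2n}$ be the closed set of pairs $(y,u)$ that satisfy either $y=F(j\omega)u$ or, for all $i$,
$$|y_i-F_i(j\omega)u_i|\le\varepsilon|F_i(j\omega)u_i|,\quad\text{and, if }|\omega|\le\Omega,\quad \sigma\sqrt M\le|u_i|\le\sqrt M/\sigma . \tag{10}$$
By (9), $(\hat y^{\rm s},\hat u^{\rm s})\in Z_\omega$.

Both $K$ and $E$ are square integrable, and $K$ is bounded. By Lemma 3, $y^\sharp$ vanishes at the basis vectors and $\sup|y^\sharp|\le C/M$. Also $\|y^\flat\|,\|y^\sharp\|\le C\sqrt M$. Hence, by (3),
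$$\|\Psi(y^{\rm s})-u^{\rm s}\|=\|R(y^\sharp)\|\le CM^{-1/2}. \tag{11}$$

*Step 2: passage to a circle.* Keep finitely many sites of $y^{\rm s}$, and truncate and mollify in time. This gives a smooth, compactly supported $y^{\rm c}$ with $\|y^{\rm c}-y^{\rm s}\|\le M^{-1/2}$, and does not increase the supremum or $L^2$ norm at any site.

Set $\tau=(\ell,\ell^2,\dots,\ell^D)$ and $T=\ell^{D+1}$. Let $y$ be the $T$-periodization of $\sum_\nu y^{\rm c}(t-\nu\cdot\tau,\nu)$, and put $u:=\Psi(y)$. For large $\ell$, the summands have disjoint supports. Thus $\hat y_k$ and $\hat u_k$ are the transforms of $y^{\rm c}$ and $\Psi(y^{\rm c})$ evaluated at $(\omega_k,e^{-j\omega_k\tau})$.

Give each of these points mass $1/T$. As $\ell\to\infty$, the resulting measures converge vaguely to the product of $d\omega/2\pi$ and Haar measure. This follows from Poisson summation, because $\mathrm{dist}(\nu\cdot\tau,T\mathbb Z)\to\infty$ for each $\nu\ne0$.

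Let $\gamma_k$ be the distance from $(\hat y_k,\hat u_k)$ to $Z_{\omega_k}$. It samples a function of $(\omega,\theta)$ that decreases rapidly in $\omega$ and is continuous off $|\omega|=\Omega$. So (11) gives
$$\frac1T\sum_k\gamma_k^2\le C/M. \tag{12}$$

Call $k$ *free* if
$$0<|k|\le N,\qquad \min_i|\hat u_{k,i}|>\beta\sqrt M,\qquad \gamma_k\le\beta^2\sqrt M.$$
Let $B$ be the set of remaining indices with $|k|\le N$. Take $\beta<\sigma/2$. By (4) and (9), the set where $|\omega|\le\Omega$ and $\min_i|\hat u_i^{\rm s}|\le2\beta\sqrt M$ has measure at most $C\beta^2$. Chebyshev's inequality, (11), and (12) then give
$$\#B/T\le C\beta^2. \tag{13}$$

*Step 3: correction.* Put $m_0=H_\Delta(0)$, and $m_k=F(j\omega_k)$ for $k\in B\setminus\{0\}$. For $k>N$, choose a diagonal $m_k$ with $|m_{k,i}/F_i(j\omega_k)-1|\le\varepsilon$ whose graph contains a nearest point of $Z_{\omega_k}$ to $(\hat y_k,\hat u_k)$. Set $m_{-k}=\bar m_k$.

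For nonfree $k\ne0$, the residual $p_k:=\hat y_k-m_k\hat u_k$ satisfies $|p_k|\le C\beta^{-2}\gamma_k$. The only case needing comment is $k\in B$ with a nearest point of type (10). There $\gamma_k\ge\beta^2\sqrt M$, while $|p_k|\le C(\gamma_k+\sqrt M)$. The residual $p_0$ is bounded as $\ell\to\infty$.

On nonfree indices, define
$$\mathsf K_k:=(I-m_kA)^{-1}m_k,\qquad \hat w_k:=(I-m_kA)^{-1}p_k,$$
and let both vanish on free indices. By (12), $\|w\|\le C\beta^{-2}M^{-1/2}$. The signal $y+x$ satisfies the network equation at every nonfree harmonic if
$$x=\mathsf K\big(R(y+x)-R(y)\big)-w. \tag{14}$$

We claim that
$$\|\mathsf K R'(y+x)f\|\le\tfrac12\|f\|\qquad\text{whenever }\|x\|\le1. \tag{15}$$
Let $\|f\|=1$. By (5), the harmonics $|k|>N$ contribute at most $1/4$. On $B$ we have $|\mathsf K_k|\le C$. Using (3), split $R'(y+x)f=g^1+g^2+g^3$ according to the contributions of the basis sites, the other sites, and $x$.

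We have $\|g^2\|\le C/M$. Since $|\hat g^3_k|\le C$, the part of $g^3$ on $B$ has norm at most $C\beta$. Finally,
$$\hat g^1_k=\sum_{a=1}^D\hat g_a(\omega_k)e^{-j\omega_k\tau_a},$$
where the $g_a$ are supported in an interval independent of $\ell$, and $\sum_a\|g_a\|_{L^1}^2\le C$ by the Cauchy–Schwarz inequality.

For fixed $M$, the functions $|\sum_a\hat g_a(\omega)\theta_a|^4$ form a bounded equicontinuous family. Their means over $\theta$ are at most $2(\sum_a|\hat g_a|^2)^2\le C$. The convergence in Step 2 is uniform over this family on $|\omega|\le\Omega$, so
$$\frac1T\sum_{|k|\le N}|\hat g_k^1|^4\le C.$$
By (13) and the Cauchy–Schwarz inequality, the part of $g^1$ on $B$ has norm at most $C\beta^{1/2}$. This proves (15).

By contraction, (14) has a solution with $\|x\|\le C\beta^{-2}M^{-1/2}$. Put $y^*:=y+x$ and $u^*:=\Psi(y^*)$. At a free index, $\hat y^*_k=\hat y_k$ and
$$|\hat u_k^*-\hat u_k|\le\int_0^T|R(y+x)-R(y)|\le C(\|y\|+1)\|x\|\le C\beta^{-2}.$$
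Hence $|\hat u^*_{k,i}|\ge\beta\sqrt M/2$. Since $|F_i|$ is bounded below on $[-\Omega,\Omega]$,
$$|\hat y^*_{k,i}-F_i\hat u^*_{k,i}|\le\varepsilon|F_i\hat u^*_{k,i}|+C(\beta^2\sqrt M+\beta^{-2})<2\varepsilon|F_i\hat u^*_{k,i}|. \tag{16}$$

*Step 4: removal of zero entries.* The nonfree equations say that the nonfree part of $y$ equals $\mathsf KR(y)$. By (1), (15), and the analytic implicit function theorem in $\mathcal X_T$, they determine $y$ near $y^*$ as an analytic function of its free part. Along this family,
$$\hat u_k=(I-AF(j\omega_k))^{-1}\widehat{R(y)}_k,\qquad k\in B\setminus\{0\}. \tag{17}$$

Fix such a $k$. By (13), $\#B<N/2$, so $k=a+b$ for some free $a,b$. Add $2\xi_0(\alpha\cos\omega_at+\alpha'\cos\omega_bt)$ to the free part, and differentiate at $\alpha=\alpha'=0$. Here $O(1)$ denotes a function bounded in $L^2$ as $\ell\to\infty$, uniformly in $k,a,b$.

By (1) and the rapid decay of $\hat w_k$, the signal $y^*$ is bounded in both the $L^2$ and supremum norms. So are $R'(y^*)$ and $R''(y^*)-Q$. By (15) and (1),
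$$\partial_\alpha y=2\xi_0\cos\omega_at+O(1),$$
with a uniformly bounded remainder, and likewise for $\alpha'$. Thus
$$R''(y^*)[\partial_\alpha y,\partial_{\alpha'}y]=g_0+O(1),\qquad g_0:=4q\cos\omega_at\cos\omega_bt.$$
Since $\mathsf Kg_0$ is uniformly bounded, a second use of (15) gives $\partial_\alpha\partial_{\alpha'}y=\mathsf Kg_0+O(1)$. Hence $\partial_\alpha\partial_{\alpha'}R(y)=g_0+O(1)$, and its $k$th Fourier coefficient is $Tq+O(\sqrt T)$.

By (G) and (17), for large $\ell$ no entry of $\hat u_k$ vanishes identically along the family. An arbitrarily small change of the free part therefore makes all these entries nonzero and preserves (16). Setting $m_{k,i}:=\hat y_{k,i}/\hat u_{k,i}$ at the free indices gives (i) and (ii). The bound $\|y\|\le C\sqrt M$ gives (iii). ∎

### C. Transversality

In this subsection, we rescale the period to $2\pi$ and use normalized Fourier coefficients and the root-mean-square norm. Take $m$ and $N\geq2$ from Proposition 2. Let $\mathsf K^0$ be the multiplier equal to $(I-m_kA)^{-1}m_k$ for $k=0$ and $|k|>N$, and zero otherwise. By (3) and (5), there is $c>0$, independent of $T$, such that
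$$\|\mathsf K^0R'(y)f\|\le\tfrac12\|f\|\qquad\text{whenever }\|y\|\le2c. \tag{18}$$

Let $z$ be a real trigonometric polynomial with harmonics $\pm1,\dots,\pm N$ and $\|z\|<c$. The equation $x=\mathsf K^0R(z+x)$ has a unique solution $x(z)$ of norm at most $c$. It is analytic in $z$, commutes with time shifts, and is $O(\|z\|^2)$.

Let $u_k(z)$ be the coefficients of $\Psi(z+x(z))$. With entrywise products, define the real-linear map
$$\mathsf M(z):dz\mapsto(u_k\,dz_k-z_k\,du_k)_{k=1}^N\qquad\text{on }\mathbb C^{nN}.$$

**Lemma 4.** For a dense set of $z$, the rank of $\mathsf M(z)$ is at least $2nN-1$.

**Proposition 3.** There are $T$, a diagonal multiplier $m$ satisfying Proposition 2(i) with $3\varepsilon$ in place of $2\varepsilon$, and a nonconstant solution $y\in\mathcal X_T$ of $y=m\Psi(y)$ with the following property. For some finitely supported diagonal multiplier $\tilde m$ with $\tilde m_0=0$, the map
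$$(x,\lambda)\mapsto x-m\Psi'(y)x-\lambda\tilde m\Psi(y)$$
takes $\mathcal X_T\times\mathbb R$ onto $\mathcal X_T$.

*Proof.* By Proposition 2(iii), for large $T$ the solution has root-mean-square norm below $c$. It therefore has the form $z+x(z)$. Move $z$ slightly into the dense set of Lemma 4. Reset $m_{k,i}=z_{k,i}/u_{k,i}$ for $1\le|k|\le N$, which is a small change by Proposition 2(ii).

The kernel of $I-m\Psi'(y)$ is isomorphic to that of $\mathsf M(z)$. Since $m$ is compact, the range has codimension at most one. By (18), the linearized equations at $k=0$ and $|k|>N$ can always be solved. The range is therefore completed to $\mathcal X_T$ by a single polynomial with harmonics $\pm1,\dots,\pm N$. Since $u_{k,i}\ne0$, that polynomial equals $\tilde m\Psi(y)$ for some $\tilde m$. ∎

## V. Generic Existence of Periodic Solutions

We can now prove the closing theorem.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every compact set $\mathcal K\subset\mathbf O$, there are rational $\Theta\in\mathbf D_0$ of arbitrarily small norm such that
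$$\Delta+\Theta\in\mathbf P\qquad\text{for all }\Delta\in\mathcal K.$$
In particular, $\mathbf O$ is exactly the closure of $\mathbf P$ in $\mathbf B$.

*Proof.* Take $\varepsilon>0$ with $9\varepsilon<1-\max_{\mathcal K}\|\Delta\|_\infty$.

*Step 1: a local criterion.* Fix $\Delta\in\mathcal K$, and take $T,m,\tilde m,y$ from Proposition 3. With $\omega=2\pi/T$, write
$$m_k=H(jk\omega)(I+\Delta(jk\omega)+b_k),\qquad \tilde m_k=H(jk\omega)c_k.$$
Then $b_0=c_0=0$ and $|b_k|\le7\varepsilon$. After scaling $\tilde m$, we also have $|c_k|\le\varepsilon$. Let $m(\lambda)$ be obtained by replacing $b_k$, for $k\ge0$, by
$$b_k(\lambda):=b_k+c_k\frac{\lambda}{1+j\lambda}.$$

The map $(y,\lambda)\mapsto y-m(\lambda)\Psi(y)$ has a surjective derivative with finite-dimensional kernel at the given solution. It therefore has a continuous right inverse $g\mapsto(y_g,\lambda_g)$ on a small closed ball about zero in $\mathcal X_T$, with $y_g$ nonconstant and $|\lambda_g|\le1$.

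Let $m^\dagger(\lambda)$, $|\lambda|\le1$, be any continuous path of multipliers that is uniformly close enough to $m(\lambda)$ in $\ell^2$. By (1),
$$g\mapsto\big(m^\dagger(\lambda_g)-m(\lambda_g)\big)\Psi(y_g)$$
is a continuous compact map of the ball into itself. Schauder's theorem gives a fixed point, at which $y_g=m^\dagger(\lambda_g)\Psi(y_g)$.

We apply this to $m_k^\dagger(\lambda)=H_{\Delta'+\Theta}(jk\varpi(\lambda))$, where $\varpi$ is a variable fundamental frequency. The tails of these sequences are uniformly small, since $H$ is strictly proper. We obtain an open neighborhood $\mathcal U$ of $\Delta$, an open interval $\mathcal W\ni\omega$ of positive frequencies, an integer $N'$, and $\eta>0$ with the following property. Suppose $\Theta\in\mathbf D_0$, $\|\Theta\|_\infty<9\varepsilon$, and some continuous $\varpi:[-1,1]\to\mathcal W$ satisfies
$$|\Theta(jk\varpi(\lambda))-b_k(\lambda)|\le\eta\qquad(1\le k\le N',\ |\lambda|\le1). \tag{19}$$
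Then $\mathcal U+\Theta\subset\mathbf P$.

*Step 2: simultaneous realization.* Cover $\mathcal K$ by finitely many such neighborhoods, indexed by $p$. Choose $\varpi_p\in\mathcal W_p$ so that the numbers $k\varpi_p$, $1\le k\le N'_p$, are all distinct. For $\sigma>0$, define
$$X_{pk}(s):=\frac{\sigma}{s'+\sigma}\Big(b_{pk}-jc_{pk}\frac{s'}{s'+k\sigma^2}\Big),\qquad s':=s-jk\varpi_p,$$
$$X(s):=\sum_p\sum_{k=1}^{N_p'}\Big(X_{pk}(s)+\overline{X_{pk}(\bar s)}\Big),\qquad \Theta:=X-X(0).$$
The function $\Theta$ is diagonal, real rational, and stable.

Each term has norm at most $8\varepsilon$. As $\sigma\to0$, it tends to zero uniformly away from its own center $\pm jk\varpi_p$. Hence $\|\Theta\|_\infty<9\varepsilon$ for small $\sigma$. Moreover,
$$\Theta\big(jk(\varpi_p+\sigma^2\lambda)\big)\to b_{pk}(\lambda)\qquad\text{uniformly for }|\lambda|\le1.$$
So (19) holds for every $p$, and $\mathcal K+\Theta\subset\mathbf P$.

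Taking $\mathcal K$ to be a point shows that $\mathbf O$ lies in the closure of $\mathbf P$. Conversely, the rational members of $\mathbf P$ are dense in it, and their networks oscillate. ∎

The consequence for robust instability is as follows. Recall that a residual subset of the Banach space $\mathbf D_0$ is dense, so it has members of arbitrarily small norm.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(I) The set $\mathbf B_*$ is open, and $\mathbf P\cap\mathbf B_*$ is open and dense in it.

(II) There is a residual set $\mathbf G\subset\mathbf D_0$ such that, for each $\Theta\in\mathbf G$ and **every** rational $\Delta$ with $\Theta+\Delta\in\mathbf B_*$, the network
$$y=H(I+\Theta+\Delta)\Psi(y)$$
has a nonconstant periodic solution.

Both statements remain true with $\mathbf B_*$ replaced by the interior of $\mathbf O$.

*Proof.* Let $\Delta\in\mathbf B_*$. Since $\Psi$ is bounded, the equilibria of nearby networks lie in a compact set, and hence near zero. The condition $\det(I-H_\Delta(0)A)\ne0$ and the inverse function theorem show that zero is the only one. Thus $\mathbf B_*$ is open.

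Now let $\Delta\in\mathbf B_*$ be rational, with $H_\Delta$ satisfying (G). Such $\Delta$ are dense in $\mathbf B_*$ by Lemma 1. The equilibrium $x=0$ is hyperbolic, and it is unstable because $\|\Delta\|_\infty<\rho_*$. Its stable set has measure zero, so some solution does not converge to it.

If $\dot y\to0$ along that solution, then $\ddot x=A_h\dot x+B_h\Psi'(y)\dot y$ gives $\dot x\to0$. Every limit point is then an equilibrium, so $x\to0$, a contradiction. Hence $\mathbf B_*$ lies in the interior of $\mathbf O$, and (I) follows from Theorem 1.

For (II), note that $\mathbf\Delta_d$ is a countable union of compact sets. To see this, fix the degrees and let the numerator and monic Hurwitz denominator coefficients range over compact sets. Subdividing gives a countable family of compact sets $\mathcal K$ such that each rational $\Delta$ belongs to members of arbitrarily small diameter.

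Take a countable base of open sets $\mathcal V$ of $\mathbf D_0$. For each pair with $\mathcal V+\mathcal K\subset\mathbf O$, the set
$$\{\Theta\in\mathcal V:\Theta+\mathcal K\subset\mathbf P\}$$
is open by compactness and dense in $\mathcal V$ by Theorem 1. Its complement in $\mathcal V$ is therefore nowhere dense. Let $\mathbf G$ be what remains of $\mathbf D_0$ after these countably many complements are removed.

Suppose $\Theta\in\mathbf G$, $\Delta$ is rational, and $\Theta+\Delta$ is interior to $\mathbf O$. Then $(\Theta,\Delta)\in\mathcal V\times\mathcal K$ for one of these pairs, so $\Theta+\Delta\in\mathbf P$. ∎

**Remark 1.** Theorem 1 identifies exactly where periodic solutions can be removed robustly. If an open subset of $\mathbf B$ admits no nonconstant periodic solution, then $\dot y\to0$ along every solution of every rational network in that subset.

**Remark 2.** The solutions constructed here are long trains of bursts. We claim neither that they are stable nor that they stay near a given attractor, and we give no bound on their periods. For a compact family, Theorem 1 provides a rational $\Theta$, possibly of high order. In Theorem 2(II), which covers all orders at once, $\Theta$ need not be rational. We do not decide whether one can always take $\Theta=0$.

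## VI. A Biological Application

Consider the cyclic GRN of [1, Sec. VII], with an odd number $n$ of genes and Hill coefficient two. With indices taken modulo $n$, the protein levels obey
$$p_i=h\,(1+\Theta_i+w_m\delta_i)\,\psi(p_{i-1}), \tag{20}$$
where
$$h(s)=\frac{c\beta}{(s+a)(s+b)},\qquad \psi(p)=\frac{K^2}{K^2+p^2},\qquad w_m(s)=\frac{s}{s+\xi}.$$
In this section, $a,b,c,\beta,K,\xi$ are the positive constants of that model. The model in [1] has $\Theta=0$. Here $\Theta\in\mathbf D_0$ represents fixed unmodeled dynamics.

**Proposition 4.** Suppose the nominal equilibrium of (20) has a characteristic root in the open right half plane, and let $\rho_*$ be its unweighted RIR. For a residual set of $\Theta\in\mathbf D_0$, the network (20) has a nonconstant periodic solution for all $\delta_1,\dots,\delta_n\in\mathcal{RH}_\infty$ with
$$\max_i\|\delta_i\|_\infty<\rho_*-\|\Theta\|_\infty .$$

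*Proof.* The perturbations vanish at $s=0$, so equilibria satisfy $p_i=h(0)\psi(p_{i-1})>0$. Since $n$ is odd and $\psi$ decreases on $(0,\infty)$, there is exactly one, with $p_i=p^*$ for all $i$. In deviations from it, (20) takes the form (2) with
$$\Psi_i(y)=\psi(p^*+y_{i-1})-\psi(p^*).$$
The function $\psi$ is analytic on $\mathbb R$, and bounded with bounded derivative. The matrix $A$ is cyclic with gain $\mu:=|\psi'(p^*)|>0$, so it is irreducible.

Since $\|h\|_\infty=h(0)$, instability requires
$$1<\mu h(0)=2(1-\psi(p^*)).$$
The only positive inflection point of $\psi$ has $\psi=3/4$, so $Q\ne0$. Finally, $\det(I-h(0)A)=1+(\mu h(0))^n\neq0$. Thus every member of $\mathbf D_0$ of norm below $\rho_*$ lies in $\mathbf B_*$. Since $\|w_m\|_\infty=1$, Theorem 2(II) applies. ∎

For the seven-gene example, Theorem 2 and Section VII of [1] give $\rho_*\ge\varrho_+\approx0.39$. For small generic $\Theta$, heterogeneous dynamic errors of any finite order and of size up to about 39% therefore cannot remove all nonconstant periodic solutions. The perturbed agents need not be positive systems, so positivity of the $p_i$ is not asserted.

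## VII. Conclusion

For networks satisfying Assumptions 1 and 2, with perturbations in $\mathbf B$, we showed that oscillation and robust existence of periodic solutions coincide up to $H_\infty$ closure. The nonlinearity is never perturbed. When the equilibrium is unique, the RIR is therefore a generic certificate for the existence of periodic solutions, without monotonicity or a bound on the order. Two questions remain: whether the exceptional set is empty for cyclic networks, and whether the condition $\Psi''(0)\ne0$ can be removed.

## Appendix

### A. Proof of Lemma 1

(i) If $b_i\ne0$, take $m=0$. Otherwise, take a shortest path $i,i_1,\dots,i_p$ in the graph of $A$ from $i$ to the support of $b$. In the $i$th entry of $\sum_k(Am)^kb$, the monomial $m_{i_1}\cdots m_{i_p}$ arises only from this path. Its coefficient is therefore nonzero.

(ii) By (i), the diagonal matrices $F(j\omega)$ that violate (G) lie in the zero set of a nonzero polynomial on $\mathbb C^n$. That set has real dimension at most $2n-2$.

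Add $\mathrm{diag}(a_i+b_i/(s+1))$ to a rational $\Delta$, with $(a,b)\in\mathbb R^{2n}$. For $\omega\ne0$, the map $(a,b)\mapsto F(j\omega)$ is an affine isomorphism onto $\mathbb C^n$ that depends smoothly on $\omega$. The parameters violating (G) at some $\omega\ne0$ thus lie in a smooth image of a set of dimension at most $2n-1$. Those violating it at $\omega=0$ lie in a proper algebraic set. Both sets have measure zero. ∎

### B. Proof of Lemma 2

Choose $t$ and $r_0$ so that $9nt^2$ and $J/r_0^2$ are each at most $1/2592$. Approximate the directions of $W_i$ and $E_i$ within $t/r_0$ by unit vectors $v_i$ and $v'_i$ from a fixed finite net. Zero rows may be assigned any direction. Put
$$\mathcal G:=\{|\zeta|\le r_0,\ \ |v_i\zeta|\ge2t,\ \ |v_i'\zeta|\le1/t\ \text{ for all }i\}.$$
On $\mathcal G$, the required inequalities hold with $c_n=t/2$. By (4) and Markov's inequality, $\Pr(\zeta\notin\mathcal G)\le36^{-2}$.

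For Hermitian $Z$, let $f=\zeta^*Z\zeta$. The Poisson operator with parameter $3^{-1/2}$ is a contraction from $L^2$ to $L^4$ on the circle [20], and hence on any torus. Thus $\|f\|_4\le3\|f\|_2$. Hölder's inequality then gives $\|f\|_2\le9\|f\|_1$, so $\mathbb E[1_{\mathcal G^c}|f|]\le\|f\|_1/4$. Therefore
$$r\,\mathbb E[1_{\mathcal G}f^+]\ge2\Big(\frac{\mathbb Ef+\|f\|_1}{2}-\frac{\|f\|_1}{4}\Big)\ge\mathbb Ef=\mathrm{tr}\,Z.$$

The left side is the support function of the compact convex set
$$\{r\,\mathbb E[\chi\zeta\zeta^*]:0\le\chi\le1_{\mathcal G}\},$$
where $\chi$ ranges over measurable functions of $\zeta\zeta^*$. Hence this set contains $I$.

Lyapunov's convexity theorem [21] states that, for an atomless measure, finitely many integrals against a function $0\le\chi\le1$ are also attained by an indicator function. The law of $\zeta\zeta^*$ is atomless for $M\ge2$, so this gives $S\subset\mathcal G$. For fixed $M$, the set $S$ depends only on $r$ and the chosen net vectors. ∎

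### C. Proof of Lemma 3

By invariance under a common phase, the coefficient vanishes unless the entries of $\nu$ sum to one. At the basis vector indexed by $(l,a)$, symmetry in $a$ shows that it equals
$$M^{-1/2}\,\mathbb E[(r1_S-1)\zeta\bar\zeta_l]=0.$$
In all remaining cases, $\sum|\nu_{la}|\ge3$, and the coefficient is $\mathbb E[r1_S\zeta\,\theta^{-\nu}]$.

The image of the complex measure $\theta^{-\nu}d\theta$ under $\zeta$ has a Fourier transform of modulus
$$\prod_{l,a}\big|\mathcal J_{\nu_{la}}(|\xi_l|/\sqrt M)\big|,\qquad\xi\in\mathbb C^J,$$
where $\mathcal J_k$ is the Bessel function. For $x\ge0$, we have $|\mathcal J_k(x)|\le x^p$ for every integer $0\le p\le|k|$.

There is also an absolute $c>0$ with $|\mathcal J_k(x)|\le(1+x^2)^{-c}$ for all integers $k$. This follows from four facts:

- $\mathcal J_0(x)=1-x^2/4+O(x^4)$;
- $|\mathcal J_0(x)|<1$ for $x>0$;
- $|\mathcal J_k|\le2^{-1/2}$ for $k\ne0$;
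- $|\mathcal J_k(x)|\le0.79\,x^{-1/3}$ for all $k$ and $x>0$ [22].

Apply the first bound to at most three factors, with exponents summing to three, and the second bound to the rest. The product is at most
$$M^{-3/2}|\xi|^3\prod_l(1+|\xi_l|^2/M)^{-c(M-3)}.$$
Since $(1+x/M)^M$ increases with $M$, this has $L^2$ norm $O(M^{-3/2})$. The function $r1_S\zeta$ is uniformly bounded and supported in a fixed ball. Plancherel's theorem completes the proof. ∎

### D. Proof of Lemma 4

The minors of $\mathsf M(z)$ are analytic on a ball, so it suffices to find one suitable $z$.

By shift equivariance, $u_k$ is a power series in the $z_l$ and $\bar z_l$ whose monomials have weight $k$. Here $z_l$ has weight $l$ and $\bar z_l$ has weight $-l$. Substituting $z_l=\eta^{l/2}\xi_l$ therefore gives $u_k=\eta^{k/2}\Phi_k(\xi,\eta)$, with $\Phi_k$ analytic near $\eta=0$. Moreover,
$$\Phi_k(\xi,0)=A\xi_k+q_k(\xi_1,\dots,\xi_{k-1}),\qquad \partial_\eta\Phi_1(\xi,0)=Q[\bar\xi_1,\xi_2]+p(\xi_1,\bar\xi_1),$$
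where $p$ and the $q_k$ are polynomials and $q_1=0$. For $k\ge2$, the quadratic part of $q_k$ is $\frac12\sum_{a+b=k}Q[\xi_a,\xi_b]$, with $a,b\geq1$. Thus $q_k\not\equiv0$.

Consider the entrywise quotients $\xi_k/\Phi_k=z_k/u_k$, with the first entry of $\xi_1$ held fixed. They are functions of $2nN-1$ real variables, including $\eta$. It suffices to show that their differential is injective at some point $(\xi,0)$, because it then stays injective for small $\eta>0$.

Put $\Lambda:=\mathrm{diag}(A\xi_1)-\mathrm{diag}(\xi_1)A$. Let $w(\xi_1)$ be the vector of its principal minors of order $n-1$, with $w=1$ if $n=1$. We choose $\xi$ so that, at $\eta=0$:

(a) $\xi_1$ and all $\Phi_k$ have no zero entry;

(b) $\mathrm{diag}(\Phi_k)-\mathrm{diag}(\xi_k)A$ is invertible for $k\ge2$;

(c) $w$ has no zero entry;

(d) $w^T\partial_\eta\Phi_1\ne0$.

These conditions imply injectivity. Since $\Lambda\xi_1=0$, condition (c) gives $\ker\Lambda=\mathbb C\xi_1$ and $\mathrm{adj}\,\Lambda=\xi_1v^T$, where $v^T\Lambda=0$ and $w=\mathrm{diag}(\xi_1)v$. A vector in the kernel of the differential satisfies
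$$\Lambda\,d\xi_1=\mathrm{diag}(\xi_1)\,\partial_\eta\Phi_1\,d\eta .$$
Multiplying by $v^T$ and using (d) gives $d\eta=0$. Then $d\xi_1=0$, because its first entry is zero. Induction using (b) gives $d\xi_k=0$ for all $k$.

It remains to show that none of the polynomials in $(\xi,\bar\xi)$ appearing in (a)–(d) vanishes identically.

*Condition (a).* This holds because $A$ has no zero row.

*Condition (b).* Choose $\xi_1,\dots,\xi_{k-1}$ with $q_k\ne0$. By Lemma 1(i), there is a diagonal $m$ for which $(I-Am)^{-1}q_k$ has no zero entry. For $\xi_k=m(I-Am)^{-1}q_k$, the matrix in (b) equals $\mathrm{diag}(\Phi_k)(I-mA)$, which is invertible.

*Condition (c).* Write $x=\xi_1$. By irreducibility, number the indices so that the omitted index comes first and every other $i$ has $A_{il}\ne0$ for some $l<i$. With standard basis vectors $\mathbf e_l$, the $i$th row of $\Lambda\,\mathrm{diag}(x)$ is
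$$x_i\sum_{l\ne i}A_{il}x_l(\mathbf e_i-\mathbf e_l)^T.$$
Put $x_l=t^l$, divide each row by its leading term, and let $t\to0$. The relevant submatrix tends to a unit lower triangular matrix, so its determinant is not identically zero.

*Condition (d).* Where $x$ and $w$ have no zero entry, the identity $v^T\Lambda=0$ reads
$$(Ax)_i/x_i=(A^Tw)_i/w_i.$$
Thus the direction of $w$ determines $\mathrm{diag}(x)^{-1}\Lambda$, and hence its kernel $\mathbb Cx$. The map $[x]\mapsto[w(x)]$ is therefore injective on an open subset of projective space. By invariance of domain its image is open, so the vectors $w(x)$ span $\mathbb C^n$.

Since $Q\ne0$ and the variables $\xi_1,\bar\xi_1$ are algebraically independent, $w(\xi_1)^TQ[\bar\xi_1,\xi_2]$ is a nonzero polynomial. The term $w^Tp$ does not involve $\xi_2$ and cannot cancel it. ∎
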